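# A Short Proof of the Characterization of Optimal Tests for Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

When is there a uniformly most powerful (UMP) test of the hypothesis that a given alternative is the winner? Xia (2020) settled this question for Mallows' model and Condorcet's model by developing a theory of uniformly least favorable distributions for finite models. We give a short, self-contained proof of the full characterization. Its only combinatorial step exchanges the tested alternative with the nearest rival ranked above it, and this step also yields the critical values of the tests. We further give a short proof of Xia's UMP winner test for Condorcet's model, and correct a statement about winner tests for Mallows' model.

## 1 INTRODUCTION

Three referees rank four proposals as $b\succ c\succ a\succ d$, $c\succ b\succ d\succ a$ and $b\succ a\succ c\succ d$. Each report is a noisy copy of an unknown true ranking. Should the panel reject the claim that $a$ is the best proposal?

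If the panel suspected beforehand that exactly $b$ and $c$ are better than $a$, it could count how often these two are ranked above $a$, here five times out of six, and reject when the count is large. Xia (2020) proved that this test is optimal. The main theorem of that paper adds a converse. With at least two voters, a UMP test of "$a$ wins" exists at every level *if and only if* the alternative hypothesis fixes the set of alternatives that beat $a$.

**Our Contributions.** We give a simpler proof of this characterization in both models, for every number of alternatives, every dispersion and every level, with randomized tests allowed. The proof consists of Lemmas 1 and 2 and the short deductions of Theorems 1, 2 and 4. The other results concern winner tests and are not needed for it. Table 1 gives the correspondence with Xia (2020).

| | Non-winner ($H_0$: $a$ wins) | Winner ($H_1$: $a$ wins) |
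|---|---|---|
| Mallows | Thms. 1, 2 (Xia's Thms. 1, 2) | Cor. 1 (Xia's Thm. 3); Thm. 3 (extends Xia's Thm. 4, refutes Xia's Thm. 5) |
| Condorcet | Thm. 4 (Xia's Thms. 6, 7) | Thm. 5 (Xia's Thm. 8) |

*Table 1: Results proved in this paper. The characterization is the non-winner column.*

**Proof techniques.** The difficulty is to find the null ranking under which the count is most likely to be large. The original proof compares null rankings with each other. It relabels the alternatives, introduces a domination order on sets of rivals, and inducts along that order (Xia's Lemma 5). It then passes through three general lemmas on least favorable distributions (Xia's Lemmas 2–4). Condorcet's model requires a further lemma on product models (Xia's Lemma 6).

We fix one null ranking and compare consecutive *values of the count*. A single bijection shows that raising one voter's count by one multiplies its probability by at most the dispersion $\varphi$, and by exactly $\varphi$ when the rivals come directly after $a$ in the truth. This identifies the worst case and its distribution at once. It needs no relabeling, no order on sets and no theory of uniformly least favorable distributions. In Condorcet's model the count has the same binomial distribution under every null parameter, so there is nothing to compare.

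**Related Work and Discussions.** The closest work is Xia (2020), which contains the only earlier proof that we know. The tests and the characterization are due to Xia. So are the choice of worst-case null parameters and the plan of proving the converse by evaluating a unique most powerful test on two profiles. We use a different level and simpler profiles. Tuynman and Mathieu (2026) study sequential tests for winners under a different optimality criterion.

Several ingredients are classical, and we prove each in the form used. Lemma 1 is the argument of Neyman and Pearson (1933); see Lehmann and Romano (2008, Theorem 3.8.1). That exchanging a misordered pair decreases the Kendall-tau distance is the *swap-increasing* property of Caragiannis et al. (2016); see also Hollander et al. (1977). Xia's Lemma 5 applies this property to two alternatives other than $a$. The geometric distribution in Lemma 2 also follows from the known restriction property of Mallows' model (Bhatnagar and Peled, 2015, Corollary 2.7). The passage from a monotone likelihood ratio to a comparison of tails is standard.

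## 2 PRELIMINARIES

Let $\mathcal A$ be a set of $m\ge2$ alternatives. A *tournament* $V$ specifies exactly one of $b\succ_V c$ and $c\succ_V b$ for each pair of distinct alternatives. A *ranking* is a transitive tournament. The *Kendall-tau distance* $\mathrm{KT}(V,W)$ counts the pairs on which $V$ and $W$ disagree.

**Statistical Models for Rank Data.** Fix $0<\varphi<1$. Let $\Theta$ be the set of rankings in *Mallows' model* (Mallows, 1957) and the set of tournaments in *Condorcet's model*. Given the truth $W\in\Theta$, a *profile* $P=(V_1,\dots,V_n)$ consists of $n\ge1$ independent votes in $\Theta$, each with distribution
$$\pi_W(V)=\varphi^{\mathrm{KT}(V,W)}/Z.$$
By symmetry, $Z$ does not depend on $W$. We write $\pi_W(P)=\prod_i\pi_W(V_i)$, which is always positive, and $E_W$ for the corresponding expectation.

**Statistical Hypothesis Testing.** Let $H_0,H_1\subseteq\Theta$ be disjoint and nonempty. A *test* is a function $f:\Theta^n\to[0,1]$ giving the probability of rejecting $H_0$. Its *size* is $\max_{W\in H_0}E_Wf$, and its *power* at $h\in H_1$ is $E_hf$.

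For $0<\alpha<1$, a test is *most powerful* against $h$ at level $\alpha$ if it maximizes the power at $h$ among tests of size at most $\alpha$. Its size is then exactly $\alpha$, since otherwise mixing it with the constant $1$ would improve it. It is *UMP* if it is most powerful against every $h\in H_1$.

A *threshold test* on a statistic $T$, with threshold $K\in\mathbb R$ and $\gamma\in[0,1]$, is
$$f(P)=\begin{cases}1&\text{if }T(P)>K,\\ \gamma&\text{if }T(P)=K,\\ 0&\text{if }T(P)<K.\end{cases}$$
The threshold tests on $T$ form a continuous path from the constant $0$ to the constant $1$, so there is one of every size.

**Lemma 1 (Neyman–Pearson).** *Let $\mu$ be a convex combination of the distributions $\pi_W$, $W\in H_0$, on profiles. Let $f$ be a threshold test on $\pi_h/\mu$ with threshold $\lambda>0$, whose size $\alpha\in(0,1)$ equals $E_\mu f$. Then $f$ is most powerful against $h$ at level $\alpha$. Every such most powerful test agrees with $f$ wherever $\pi_h/\mu\neq\lambda$.*

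*Proof.* If $g$ has size at most $\alpha$, then
$$E_hf-E_hg=\sum_P\big(f(P)-g(P)\big)\big(\pi_h(P)-\lambda\mu(P)\big)+\lambda\big(\alpha-E_\mu g\big),$$
and every term on the right is nonnegative. If $g$ is also most powerful, every term vanishes. $\square$

## 3 TEST SETUP AND THE BASIC LEMMA

Fix $a\in\mathcal A$. For $B\subseteq\mathcal A\setminus\{a\}$, let $\Theta_B$ be the nonempty set of those $V\in\Theta$ in which the alternatives preferred to $a$ are exactly the members of $B$. Thus $\Theta_\emptyset$ says that $a$ wins. A *non-winner test* has $H_0=\Theta_\emptyset$, and a *winner test* has $H_1=\Theta_\emptyset$. Define the counts
$$s_B(V)=\#\{b\in B:b\succ_Va\},\qquad T_B(P)=\sum_{i=1}^ns_B(V_i).$$
Xia's statistic is the majority margin $w_P(B\succ a)=2T_B(P)-n|B|$, which has the same threshold tests as $T_B$.

For $h\in\Theta_B$, let $h^*\in\Theta_\emptyset$ be obtained by making $a$ beat every other alternative and keeping all remaining comparisons. Then $h$ and $h^*$ differ exactly on the pairs $\{a,b\}$ with $b\in B$. On these pairs a vote $V$ has $|B|-s_B(V)$ disagreements with $h$ and $s_B(V)$ with $h^*$. Hence, in both models,
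$$\frac{\pi_h(P)}{\pi_{h^*}(P)}=\varphi^{\,n|B|-2T_B(P)},\tag{1}$$
which is strictly increasing in $T_B(P)$. To apply Lemma 1, it remains to show that $h^*$ is the worst null parameter.

**Lemma 2.** *In Mallows' model, let $h\in\Theta_B$ and $W\in\Theta_\emptyset$. For every nondecreasing function $u$,*
$$E_W\,u(T_B)\le E_{h^*}\,u(T_B).$$
*Moreover, under $h^*$ the probability that $s_B=j$ is proportional to $\varphi^j$ for $0\le j\le|B|$.*

*Proof.* Let $1\le j\le|B|$. Given a ranking $V$ with $s_B(V)=j$, exchange $a$ with the nearest $b\in B$ above it, and call the result $V'$. This is a bijection from $\{s_B=j\}$ to $\{s_B=j-1\}$. Its inverse exchanges $a$ with the nearest member of $B$ below it.

Let $I$ be the set of alternatives strictly between $b$ and $a$ in $V$, so that $I\cap B=\emptyset$. The exchange reverses the pair $\{a,b\}$ and, for each $c\in I$, the pairs $\{a,c\}$ and $\{b,c\}$. Since $a$ is first in $W$, each reversal involving $a$ removes a disagreement with $W$. Reversing $\{b,c\}$ removes one if $c\succ_Wb$ and adds one otherwise. Therefore
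$$\mathrm{KT}(V,W)-\mathrm{KT}(V',W)=1+2\,\#\{c\in I:c\succ_Wb\}.$$
This is at least $1$. It equals $1$ when $W=h^*$, because $h^*$ has the form $[a\succ B\succ\text{others}]$.

Put $p_j=\pi_W(s_B=j)$ and $q_j=\pi_{h^*}(s_B=j)$. Summing over $V$ gives
$$p_j\le\varphi\,p_{j-1},\qquad q_j=\varphi\,q_{j-1}.$$
So $q_j\propto\varphi^j$, and $p_j/q_j$ is nonincreasing. The differences $p_j-q_j$ thus sum to zero and can change sign only from positive to negative. Hence $\sum_{j\ge t}p_j\le\sum_{j\ge t}q_j$ for every $t$, which is the claim for $n=1$. For general $n$, switch the voters from $\pi_W$ to $\pi_{h^*}$ one at a time, and apply the case $n=1$ with the other votes held fixed. $\square$

## 4 UMP TESTS FOR MALLOWS

**Non-Winner Tests for Mallows.** We first treat a single parameter in $H_1$, and then an arbitrary $H_1$.

**Theorem 1 (Most powerful non-winner tests).** *In Mallows' model with $n\ge1$, let $H_0=\Theta_\emptyset$ and let $h\in\Theta_B$ with $B\ne\emptyset$. A threshold test $f$ on $T_B$, with threshold $K$ and size $\alpha\in(0,1)$, is most powerful against $h$ at level $\alpha$. Every such most powerful test agrees with $f$ wherever $T_B\ne K$.*

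*Proof.* By Lemma 2, the size of $f$ is $E_{h^*}f$. By (1), Lemma 1 applies with $\mu=\pi_{h^*}$ and $\lambda=\varphi^{n|B|-2K}$. $\square$

**Theorem 2 (Characterization of UMP non-winner tests).** *In Mallows' model with $m\ge2$ and $n\ge2$, a UMP test for $H_0=\Theta_\emptyset$ vs. $H_1$ exists at every level $0<\alpha<1$ if and only if $H_1\subseteq\Theta_B$ for some $B$. In that case the threshold test on $T_B$ of size $\alpha$ is UMP.*

*Proof.* If $H_1\subseteq\Theta_B$, then Theorem 1 gives the same test for every $h\in H_1$.

Otherwise $H_1$ meets $\Theta_B$ and $\Theta_C$ for two distinct nonempty sets, which we name so that some $c$ lies in $C\setminus B$. Let $f$ reject exactly when $T_B>1/2$, and let $\alpha\in(0,1)$ be its size. Suppose that a UMP test exists at level $\alpha$. By Theorem 1 for $B$, it equals $f$. By Theorem 1 for $C$, there is then a $K$ such that $f=1$ where $T_C>K$ and $f=0$ where $T_C<K$.

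Pick $b\in B$. Let $P$ have one vote in $\Theta_{\{b\}}$ and all others in $\Theta_\emptyset$, and let $Q$ have all its votes in $\Theta_{\{c\}}$. Then $f(P)=1$ and $f(Q)=0$, so
$$n=T_C(Q)\le K\le T_C(P)\le1,$$
a contradiction. $\square$

**Winner Tests for Mallows.** Let $O=\mathcal A\setminus\{a\}$, so that $\Theta_O$ says that $a$ is last.

**Corollary 1.** *In Mallows' model with $n\ge1$, the threshold test on $-T_O$ of size $\alpha\in(0,1)$ is UMP for $H_0=\Theta_O$ vs. $H_1=\Theta_\emptyset$.*

*Proof.* Reversing all rankings preserves $\mathrm{KT}$, interchanges $\Theta_O$ and $\Theta_\emptyset$, and replaces $T_O$ by $n(m-1)-T_O$. Apply Theorem 1 with $B=O$. $\square$

When $H_0$ says only that $a$ does not win, the answer is negative.

**Theorem 3.** *In Mallows' model with $n=1$, $m\ge4$ and any $0<\varphi<1$, there is a level $0<\alpha<1$ at which no UMP test exists for $H_0=\Theta\setminus\Theta_\emptyset$ vs. $H_1=\Theta_\emptyset$.*

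The proof is in the appendix. Xia's Theorem 4 is the case $\varphi<1/m$. Xia's Theorem 5 asserts that UMP tests exist at all levels when $\varphi$ is close to $1$, which Theorem 3 refutes. Step 1 of the proof given there infers that the solution of a linear system tends to the all-ones vector because all coefficients tend to $1$. The limiting matrix is singular, so this does not follow. The other theorems of that paper do not depend on this step.

## 5 UMP TESTS FOR CONDORCET

In Condorcet's model $\pi_W$ factors over pairs. All comparisons in all votes are therefore independent, and each disagrees with $W$ with probability $p=\varphi/(1+\varphi)<1/2$.

**Non-Winner Tests for Condorcet.**

**Theorem 4.** *Theorems 1 and 2 also hold in Condorcet's model.*

*Proof.* Under every $W\in\Theta_\emptyset$, the count $T_B$ is binomial with parameters $n|B|$ and $p$. So a threshold test $f$ on $T_B$ has size $E_{h^*}f$. This was the only step in the two proofs that depended on the model. $\square$

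**Winner Tests for Condorcet.** Write $T_b$ for $T_{\{b\}}$, so that $n-2T_b$ is the majority margin of $a$ over $b$.

**Theorem 5.** *In Condorcet's model with $m\ge2$ and $n\ge1$, the threshold test of size $\alpha\in(0,1)$ on*
$$\mathrm{Ratio}(P)=\frac{m-1}{\sum_{b\ne a}\varphi^{\,n-2T_b(P)}}$$
*is UMP for $H_0=\Theta\setminus\Theta_\emptyset$ vs. $H_1=\Theta_\emptyset$.*

*Proof.* Call the test $f$. Its threshold is positive because $\alpha<1$. Fix $h\in H_1$. For $b\ne a$, let $h_b\in H_0$ be $h$ with the pair $\{a,b\}$ reversed, and let $\mu$ be the average of the $m-1$ distributions $\pi_{h_b}$. Since $h_b^*=h$, equation (1) gives $\pi_h/\mu=\mathrm{Ratio}$.

Under $W$, the counts $T_b$ are independent binomials with $n$ trials. The success probability is $1-p$ if $b\succ_Wa$ and $p$ otherwise. The test $f$ is a symmetric function of these counts, so $E_{h_b}f=E_\mu f$ for every $b$. It is also nonincreasing in each count. Given $W\in H_0$, choose $b$ with $b\succ_Wa$. Passing from $W$ to $h_b$ can only lower the success probabilities, so $E_Wf\le E_{h_b}f$. Thus the size of $f$ is $E_\mu f$, and Lemma 1 applies. $\square$

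## 6 DISCUSSION: COMPUTING THE TESTS

Xia (2020) asks how to compute the tests efficiently. For non-winner tests, the proofs above give an answer. Let $k=|B|$. In Condorcet's model the null distribution of $T_B$ is binomial. In Mallows' model, Lemma 2 shows that its worst-case null distribution has generating function
$$\left(\frac{1+\varphi x+\dots+\varphi^kx^k}{1+\varphi+\dots+\varphi^k}\right)^{n}.$$
The constants $K$ and $\gamma$ therefore depend on the alternatives only through $k$, and can be found with $O(n^2k^2)$ arithmetic operations.

**Example 1.** For the three referees, take $B=\{b,c\}$ and $\varphi=1/2$. The generating function is $(4+2x+x^2)^3/343$, in which $x^5$ and $x^6$ have coefficients $6/343$ and $1/343$. Rejecting when $T_B\ge5$ is thus UMP against $\Theta_B$ at level $1/49$. The observed count is $5$, so the panel rejects the claim that $a$ is best. $\blacksquare$

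## 7 FUTURE WORK

Theorem 3 concerns a single voter and exhibits one level without a UMP test. It would be useful to determine, for each $n$, all levels at which Mallows' model has a UMP winner test. One may also ask for which other distances between rankings the exchange in Lemma 2 identifies the worst null parameter.

## Appendix: Proof of Theorem 3

Name the alternatives other than $a$ as $1,\dots,m-1$. Let $j(V)$ be the number of alternatives above $a$ in $V$, and let $L=\{V:j(V)=1\}$. Put
$$h=[a\succ1\succ2\succ\dots\succ m-1],\qquad h'=[1\succ a\succ2\succ\dots\succ m-1].$$
A *relabeling* is a permutation of $\mathcal A$ fixing $a$. Relabelings preserve $\mathrm{KT}$, $H_0$ and $H_1$, and act transitively on each level set of $j$.

**Step 1: choice of the level.** Let $f$ equal $1$, $\gamma$ and $0$ where $j=0$, $j=1$ and $j\ge2$, respectively. By relabeling, $E_Wf$ depends only on $j(W)$. When $\gamma=0$, equation (1) gives $E_Wf=\varphi^{j(W)}E_hf$, which is strictly decreasing in $j(W)$. Fix $\gamma\in(0,1)$ small enough that $E_Wf$ remains strictly decreasing in $j(W)$, and put $\alpha=E_{h'}f\in(0,1)$. Then $E_Wf=\alpha$ for $W\in L$, and $E_Wf<\alpha$ for $W\in H_0\setminus L$.

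**Step 2: a UMP test at level $\alpha$ has power at most $E_hf$ at $h$.** Let $g$ be UMP. Its relabelings are UMP, and so is their average. We may therefore assume that $g$ is a function of $j$.

Let $V^-$ be $V$ with $a$ deleted. Rankings correspond bijectively to pairs $(j(V),V^-)$, and $\mathrm{KT}(V,h)=j(V)+\mathrm{KT}(V^-,h^-)$. So $j(V)$ and $V^-$ are independent under $h$. By (1), $\pi_{h'}(V)/\pi_h(V)$ equals $\varphi^{-1}$ if alternative $1$ is among the first $j(V)$ entries of $V^-$, and $\varphi$ otherwise. Averaging over $V^-$ shows that
$$r_t=\pi_{h'}(j=t)/\pi_h(j=t)$$
is nondecreasing in $t$. Hence $(f-g)(r_1-r_j)\ge0$ pointwise. Taking expectations under $h$ gives
$$r_1\,(E_hf-E_hg)\ge E_{h'}f-E_{h'}g\ge0.$$

**Step 3: some test of size at most $\alpha$ has larger power at $h$.** Write $R_W=\pi_W/\pi_h$. For $V,V'\in L$, put
$$D_{V,V'}=\frac{\mathbf 1_{\{V\}}}{\pi_h(V)}-\frac{\mathbf 1_{\{V'\}}}{\pi_h(V')}.$$
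Then $E_WD_{V,V'}=R_W(V)-R_W(V')$, which is zero for $W=h$.

For each pair $x<y$ in $\{1,\dots,m-1\}$, choose a third element $z$ of this set, which is possible because $m\ge4$. Take a ranking $V=[z\succ a\succ x\succ y\succ\cdots]$, and let $V'$ be $V$ with $x$ and $y$ exchanged. Then $R_W(V')=R_W(V)$ if $x\succ_Wy$, and $R_W(V')=\varphi^{-2}R_W(V)$ otherwise. Let $D$ be the sum of these functions $D_{V,V'}$ over all pairs. The only member of $L$ that orders every such pair increasingly is $h'$. Thus $E_{h'}D=0$, and $E_WD<0$ for all other $W\in L$.

Next let $D'=D_{U,h'}$ for a ranking $U=[2\succ a\succ\cdots]$. By (1), $E_{h'}D'=\varphi-\varphi^{-1}<0$. Choosing first $\eta>0$ and then $\zeta>0$ sufficiently small, the function
$$G=D+\eta D'+\zeta\,\mathbf 1_L$$
satisfies $E_WG<0$ for all $W\in L$, while $E_hG=\zeta\,\pi_h(L)>0$.

The function $G$ vanishes outside $L$, and $f=\gamma\in(0,1)$ on $L$. For small $\varepsilon>0$, therefore, $f+\varepsilon G$ is a test, and by Step 1 its size is at most $\alpha$. Its power at $h$ exceeds $E_hf$. By Step 2, no UMP test exists at level $\alpha$. $\square$
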